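# Global maximum likelihood estimation for the group testing model with any number of traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplex assays allow the joint prevalence of several traits to be estimated from pooled specimens. For two traits and a common pool size, an EM algorithm is known which returns the maximum likelihood estimator (MLE), even when it lies on the boundary of the parameter space. We ask what becomes of this guarantee when there are more traits. With three traits it fails for every pool size greater than one. We show, however, that it is restored by a condition which does not involve the number of traits. If at least three quarters of the pools are negative, the likelihood has exactly one stationary point, and the EM algorithm converges to it from every starting value which gives positive probability to the observed outcomes. The result extends to unequal pool sizes, and three quarters cannot be replaced by any number below five eighths. We also show that, if more than half of the pools are negative, every stationary point is supported on the observed outcomes. This second constant is sharp.

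## 1. Introduction

Testing specimens in pools is a standard way to estimate the prevalence of a rare trait with few assays (Thompson, 1962; Swallow, 1985). When an assay reports on several traits at once, the target is the multinomial distribution of the combination of traits carried by an individual. This model was studied by Hughes-Oliver and Rosenberger (2000). Later work has developed EM algorithms and Bayesian methods which allow for retesting, testing errors and covariates (see, for example, Tebbs et al., 2013; Warasi et al., 2016; Lin et al., 2019).

Less is known about whether such algorithms find the maximum of the likelihood. For one trait the likelihood is unimodal, even with unequal pool sizes (see O'Neill and McLure, 2021). For two traits and a common pool size, Haber and Malinovsky (2019) observed that the closed form estimator often falls outside the parameter space. They showed that the MLE then gives probability zero to carrying both traits, and obtained a globally convergent EM algorithm on this face of the simplex. To our knowledge, no comparable result is available for three or more traits. The general theory of Wu (1983) gives global convergence only once unimodality is known.

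The two-trait argument depends on there being a single constraint which can fail. With $d$ traits there are $2^d-d-1$ such constraints, and the likelihood is not concave. In this paper we show that the problem is nevertheless well behaved, for every $d$ and every pool size, provided that at most a quarter of the pools are positive. This condition can be read from the data. It requires neither a large sample nor any assumption on the dependence among the traits. Under it, the MLE is unique and can be computed using at most one parameter for each distinct observed outcome.

We then show that a condition of this kind is needed. Local maxima which are not global occur with only three traits and three pools, and they can persist as the sample size grows. With many traits and large pools, they occur when the fraction of positive pools is arbitrarily close to $3/8$.

## 2. Statistical model

The *pattern* of an individual is the set $T\subseteq\{1,\dots,d\}$ of traits which it carries. Patterns are independent with distribution $p=(p_T)$. We write $\overline\Psi$ for the simplex of all such distributions and $\Psi$ for its interior. There are $n$ disjoint pools, of sizes $k_1,\dots,k_n$, containing $N=\sum_i k_i$ individuals. The test of pool $i$ reports, without error, the union $S_i$ of the patterns of its members. A pattern is *observed* if it equals some $S_i$.

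For vectors indexed by patterns, let
$$(u*v)_S=\sum_{T\cup U=S}u_Tv_U,$$
and let $\delta_T$ be the point mass at $T$, with $p^{*0}=\delta_\emptyset$. The log-likelihood is
$$\ell(p)=\sum_{i=1}^n\log\pi_i(p),\qquad \pi_i(p)=(p^{*k_i})_{S_i}.$$
We maximize it over $\overline\Psi$, and write $\Omega$ for the subset on which it is finite. If $F(U)=\sum_{T\subseteq U}p_T$, inclusion–exclusion gives
$$(\delta_T*p^{*j})_S=\sum_{T\subseteq U\subseteq S}(-1)^{|S\setminus U|}F(U)^j. \tag{1}$$

Pool $i$ is *positive* if $S_i\ne\emptyset$. Let $I$ be the set of positive pools, $n_+$ their number and $K$ the largest of their sizes. We assume $n_+\ge1$ and $K\ge2$, since otherwise $\ell$ is an ordinary multinomial log-likelihood. Our results are stated in terms of
$$\varepsilon=\frac{Kn_+}{N}.$$
When all pools have size $k$, this is simply the fraction of positive pools. In that case we also write $\theta_S(p)=(p^{*k})_S$ for the cell probabilities.

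With many rare traits, the observed frequencies usually cannot be matched by any $\theta(p)$, so the invariance property of the MLE is of no help. For example, this happens whenever $\{1\}$ and $\{2\}$ are observed but $\{1,2\}$ is not.

Nor can we rely on concavity. For $d=k=2$ and one pool which is positive for both traits, the likelihood is $2p_1p_2+2p_{12}-p_{12}^2$. It equals $0.5$ at $(p_1,p_2,p_{12})=(0.5,0.5,0)$ and $0.51$ at $(0,0,0.3)$, but only $0.4025$ at the midpoint. Thus Lemma 1 of Haber and Malinovsky (2019), which asserts concavity in $p$, does not hold as stated. The two facts on which their algorithm rests remain true. The reduction to the face $p_{12}=0$ follows from concavity in $\theta$, and concavity on that face follows from the argument in Appendix A.7.

## 3. Maximum likelihood estimation

For $p\in\Omega$, define
$$g_{iT}=\frac{k_i\,(\delta_T*p^{*(k_i-1)})_{S_i}}{N\pi_i(p)},\qquad G_T=\sum_{i=1}^n g_{iT}=\frac1N\frac{\partial\ell}{\partial p_T}.$$
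Given the data, the expected number of members of pool $i$ with pattern $T$ is $Np_Tg_{iT}$. In particular, $\sum_Tp_TG_T=1$.

**Definition 1.** A point $p\in\Omega$ is *stationary* if $G_T\le1$ for every pattern $T$.

These are the Karush–Kuhn–Tucker conditions, in the form familiar from mixture models (Lindsay, 1983). They imply that $G_T=1$ whenever $p_T>0$. The derivative of $\ell$ in the direction $\delta_T-p$ is $N(G_T-1)$, so every local maximizer in $\Omega$ is stationary.

### 3.1. Maximization over the boundary

Throughout, let
$$a=p_\emptyset,\qquad s=1-a,\qquad t=\frac{(K-1)s}{a},\qquad h_T=\sum_{i:\,S_i=T}g_{iT}.$$
Roughly, $t$ is the number of other carriers with whom an individual shares a pool. The difference $G_T-h_T$ is the contribution to $G_T$ from pools in which other members would hide the pattern $T$.

Our arguments rest on one feature of the model: two individuals with patterns $T$ and $U$ have the same effect on a pool as one individual with pattern $T\cup U$. As a result, the first order condition at $T\cup U$ bounds a second derivative in $p_T$ and $p_U$. This leads to the following lemma. All proofs are collected in Appendix A.

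**Lemma 1.** *If $\varepsilon<1/2$ and $p$ is stationary, then $a>0$ and*

(a) *$t<1$ and $t-t^2/2\le\varepsilon$;*

(b) *$G_T-h_T\le t$ for every $T\neq\emptyset$.*

When $\varepsilon<1$, some pool is negative, so $\emptyset$ is observed. Since $h_T=0$ for unobserved $T$, Lemma 1 gives $G_T<1$ for all such $T$, and we obtain our first result.

**Theorem 1 (Support of the MLE).** *If $\varepsilon<1/2$, every stationary point, and hence every MLE, gives probability zero to every unobserved pattern.*

This reduces the number of free parameters from $2^d-1$ to at most $n_+$. The reduced likelihood can still fail to be concave, but its curvature can be controlled at the stationary points.

**Lemma 2.** *If $\varepsilon\le1/4$, every stationary point is a strict local maximizer of $\ell$ on $\overline\Psi$.*

### 3.2. EM algorithm

With the individual patterns as complete data, the EM algorithm (Dempster et al., 1977) is $p^{(m+1)}=\Phi(p^{(m)})$, where
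$$\Phi(p)_T=p_T\,G_T(p). \tag{2}$$
The map $\Phi$ is continuous on $\Omega$ and does not decrease $\ell$. The next lemma holds for all data.

**Lemma 3.**

(a) *For every $p^{(0)}\in\Omega$, the iterates converge to a fixed point $p^{(\infty)}\in\Omega$ of $\Phi$.*

(b) *If $p^{(0)}_T>0$, then $G_T(p^{(\infty)})\le1$.*

(c) *Every neighborhood of a strict local maximizer contains an open neighborhood $W$ with $\Phi(W)\subseteq W$.*

Coordinates which start at zero remain at zero. To run the algorithm on the observed patterns alone, we must therefore check that omitting the others introduces no new limits.

**Lemma 4.** *Let $\varepsilon\le1/4$. If $p$ is a fixed point of $\Phi$ and $G_T\le1$ for every observed $T$, then $p$ is stationary.*

### 3.3. Global maximum over the closure

Together, these lemmas give our main result.

**Theorem 2 (Uniqueness and global convergence).** *Let the number of traits and the pool sizes be arbitrary, and suppose that $\varepsilon\le1/4$.*

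(a) *The log-likelihood has exactly one stationary point $\hat p$ in $\overline\Psi$. In particular, the MLE is unique and there is no other local maximizer in $\Omega$.*

(b) *The EM iterates converge to $\hat p$ from every starting value which gives positive probability to each observed pattern.*

The idea of deducing uniqueness from curvature at the stationary points is classical (Mäkeläinen et al., 1981). Here the maximum typically lies on the boundary, and the main step is to bound the curvature uniformly in $d$.

**Algorithm 1** (global maximizer when $\varepsilon\le1/4$).

1. List the distinct observed patterns, and let $p^{(0)}$ be their empirical distribution.
2. Iterate (2) on these patterns until convergence, evaluating $\pi_i$ and $g_{iT}$ by (1).
3. Assign probability zero to all other patterns.

The sums in (1) run only over subsets of the observed patterns, so a vector of length $2^d$ is never formed.

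For a common pool size, suppose that the true distribution satisfies $p_\emptyset^k>3/4$. By Hoeffding's inequality, the hypothesis of Theorem 2 then holds with probability at least $1-\exp\{-2n(p_\emptyset^k-3/4)^2\}$, whatever the value of $d$.

## 4. Spurious maxima

In this section all pools have the same size $k\ge2$. A local maximizer in $\Omega$ is *spurious* if it is not a global maximizer.

### 4.1. Limits on the constants

**Theorem 3.** *Fix $k\ge2$.*

(a) *For every rational $\varepsilon\in(1/2,1)$ and all large $d$, there are data with this value of $\varepsilon$ for which some local maximizer gives probability zero to every nonempty observed pattern.*

(b) *For all large $d$, there are data with $\varepsilon<3k/(8k-4)$ for which $\ell$ has a spurious local maximizer.*

Part (a) shows that the constant in Theorem 1 is sharp for every pool size. The bound in (b) is $1/2$ for $k=2$, is about $0.395$ for $k=10$, and decreases to $3/8$. Hence the constant $1/4$ in Theorem 2 cannot be replaced by any number above $3/8$.

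### 4.2. Three traits

Without a restriction on $\varepsilon$, three traits are enough to produce spurious maxima. These need not disappear as more data are collected from the model.

**Theorem 4.** *Let $d=3$.*

(a) *For every $k\ge2$, the likelihood of three pools with outcomes $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ has a spurious strict local maximizer. The EM algorithm fails to reach the MLE from a nonempty open set of starting values.*

(b) *For every $k\ge6$, there are a constant $c>0$ and a nonempty open set of true parameters in $\Psi$ with the following property. Almost surely, for all large $n$, there is a local maximizer in $\Omega$ whose log-likelihood is at least $cn$ below the maximum.*

To illustrate (a), take $k=2$. The point $p_\emptyset=2/5$, $p_{12}=p_{13}=p_{23}=1/5$ is a strict local maximizer, with likelihood $(1/5)^3$. It says that every carrier has exactly two traits. The point $p_1=p_2=p_3=1/3$ has the larger likelihood $(2/9)^3$, and says that nobody does.

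## 5. Discussion

We have shown that the global convergence known for two traits extends to any number of traits, and to unequal pool sizes, when positive pools are sufficiently rare. For such data, one run of the EM algorithm on the observed patterns suffices. For other data, different starting values can lead to opposite conclusions about whether traits occur together.

For rare traits, the condition $p_\emptyset^k>3/4$ means that a pool contains on average fewer than about $0.29$ carriers. It is therefore most relevant when the pool size is limited by the assay or by a screening protocol. Designs chosen only to minimize the variance per test generally use larger pools.

We have not determined the best constant in Theorem 2, which lies between $1/4$ and $3/8$. We also give no bound on the number of EM iterations. Finally, our proofs use the fact that a negative pool contains no carriers, so testing errors would require further arguments.

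## Appendix A. Proofs

### A.1. Proof of Lemma 1

We begin with some facts which are also used later. Let $p\in\Omega$ have $a>0$. For nonempty $T$ and $U$, put
$$H_{TU}=\frac1N\sum_{i\in I}\frac{k_i(k_i-1)\,(\delta_{T\cup U}*p^{*(k_i-2)})_{S_i}}{\pi_i},$$
where terms with $k_i=1$ are zero. Since $a\,p^{*(j-1)}\le p^{*j}$ in each coordinate,
$$0\le H_{TU}\le\frac{K-1}{a}\,G_{T\cup U}. \tag{3}$$

Suppose that a given member of pool $i$ has pattern $T\ne\emptyset$ and that $S_i\ne T$. Then one of the other $k_i-1$ members must have a nonempty pattern. A union bound over these members, followed by (3), gives
$$G_T-h_T\le\sum_{U\ne\emptyset}p_UH_{TU}\le t\max_{V\neq\emptyset}G_V. \tag{4}$$

Let $J_i$ be the number of members of pool $i$ with a nonempty pattern. Probabilities and expectations involving $J_i$ are taken under $p$, conditionally on $S_i$. We have $1\le J_i\le K$ for $i\in I$, and $J_i=0$ otherwise. At any fixed point of $\Phi$, and hence at any stationary point,
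$$\sum_{i\in I}\mathrm E J_i=N\sum_{T\ne\emptyset}p_TG_T=Ns,\qquad\text{so that}\quad 0<s\le\varepsilon. \tag{5}$$
Thus $a>0$ at every fixed point when $\varepsilon<1$. We also note that
$$\frac{K-1}{a}=K-1+t,\qquad s=\frac{t}{K-1+t}.$$

Now let $p$ be stationary and $\varepsilon<1/2$. Part (b) follows from (4). By (3),
$$\sum_{i\in I}\mathrm E\,J_i(J_i-1)=N\sum_{T,U\ne\emptyset}p_Tp_UH_{TU}\le Nst. \tag{6}$$
The Cauchy–Schwarz inequality, with (5) and (6), gives $(Ns)^2\le n_+Ns(1+t)$. That is,
$$\frac{Kt}{(K-1+t)(1+t)}\le\varepsilon<\frac12 .$$
This implies $(1-t)(K-1-t)>0$. Since $s<1/2$, we have $t<K-1$, and therefore $t<1$.

Finally, $j-j(j-1)/2\le1$ for every integer $j$, so (5) and (6) give $Ns(1-t/2)\le n_+$. As $Ks\ge t$ when $t<1$, we obtain
$$t(1-t/2)\le Ks(1-t/2)\le\varepsilon. \qquad\square$$

### A.2. Proof of Lemma 2

Let $p$ be stationary. By Lemma 1(a), $t\le1-1/\sqrt2$.

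Hold $a=p_\emptyset$ fixed. For $y=(y_T)_{T\ne\emptyset}\ge0$, write $|y|=\sum_T y_T$ and define
$$L(y)=\ell\Big(\frac{a\delta_\emptyset+y}{a+|y|}\Big)=\sum_{i=1}^n\log\pi_i(a\delta_\emptyset+y)-N\log(a+|y|).$$
This parametrizes a neighborhood of $p$ in $\overline\Psi$, with $p$ corresponding to $q=(p_T)_{T\ne\emptyset}$. At $q$ we have $\partial L/\partial y_T=N(G_T-1)\le0$, with equality if $q_T>0$. By the second order sufficient condition (Nocedal and Wright, 2006, Theorem 12.6), it is enough to show that $v'\nabla^2L(q)v<0$ for every $v\ne0$ supported on $\{T\ne\emptyset:G_T=1\}$.

For such $v$, let $z_i=\sum_Tv_Tg_{iT}$ and $Z=\sum_{i\in I}|z_i|$. Note that $z_i=0$ for negative pools. Differentiating twice,
$$\frac1N\,v'\nabla^2L(q)v=\sum_{T,U}v_Tv_UH_{TU}+\Big(\sum_Tv_T\Big)^2-N\sum_{i\in I}z_i^2. \tag{7}$$

We bound each term by a multiple of $Z^2$. First, $\sum_iz_i=\sum_Tv_TG_T=\sum_Tv_T$, so
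$$\Big|\sum_Tv_T\Big|\le Z.$$
Next, by Lemma 1(b),
$$Z\ge\sum_{i\in I}\operatorname{sign}(v_{S_i})\,z_i\ge\sum_T|v_T|\{h_T-(G_T-h_T)\}\ge(1-2t)\|v\|_1.$$
Since $1-2t\ge\sqrt2-1$, it follows that $Z>0$ and $\|v\|_1\le(1+\sqrt2)Z$.

In the first sum in (7), discard the terms with $v_Tv_U<0$ and apply (3) to the rest. This gives
$$\sum_{T,U}v_Tv_UH_{TU}\le\frac{K-1+t}{2}\Big\{\|v\|_1^2+\Big(\sum_Tv_T\Big)^2\Big\}\le\Big(K-\frac1{\sqrt2}\Big)(2+\sqrt2)Z^2.$$
By the Cauchy–Schwarz inequality,
$$N\sum_{i\in I}z_i^2\ge \frac{N}{n_+}Z^2=\frac K\varepsilon Z^2\ge4KZ^2.$$
Therefore (7) is at most
$$\Big\{\Big(K-\frac1{\sqrt2}\Big)(2+\sqrt2)+1-4K\Big\}Z^2=-\big\{(2-\sqrt2)K+\sqrt2\big\}Z^2<0. \qquad\square$$

### A.3. Proof of Lemma 3

(a) We use the following result of Absil et al. (2005, Theorem 3.2). Let $\varphi$ be real analytic on a Euclidean space, and let $(z^{(m)})$ be a bounded sequence. Suppose that, for some $c>0$,
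$$\varphi(z^{(m+1)})-\varphi(z^{(m)})\ge c\,\|\nabla\varphi(z^{(m)})\|\,\|z^{(m+1)}-z^{(m)}\|,$$
and that $z^{(m+1)}=z^{(m)}$ whenever the left side is zero. Then the sequence converges.

Take $\varphi(z)=e^{-N\|z\|^2}\prod_i\pi_i(z^2)$, where squares and square roots act on each coordinate. Let $p$ and $\tilde p$ be successive iterates, with $z=\sqrt p$ and $\tilde z=\sqrt{\tilde p}$. The usual EM inequality, together with the Hellinger lower bound for relative entropy, gives
$$\ell(\tilde p)-\ell(p)\ge N\sum_T\tilde p_T\log(\tilde p_T/p_T)\ge N\|\tilde z-z\|^2.$$
Since $\varphi(z)=e^{\ell(p)-N}$, we obtain $\varphi(\tilde z)-\varphi(z)\ge N\varphi(z)\|\tilde z-z\|^2$. Moreover,
$$\frac{\partial\varphi}{\partial z_T}=2N\varphi(z)\,z_T(G_T-1)=2N\varphi(z)\big(1+\sqrt{G_T}\big)(\tilde z_T-z_T).$$
The iterates remain in the compact set $\{\ell\ge\ell(p^{(0)})\}\subseteq\Omega$, on which each $G_T$ is bounded. Both hypotheses therefore hold, and the iterates converge. The limit is a fixed point by continuity.

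(b) Suppose that $G_T(p^{(\infty)})>1$. The support of every iterate contains that of $p^{(\infty)}$, so $G_T(p^{(m)})>0$ for all $m$. Hence $p_T^{(m)}>0$ for all $m$. By (2), this coordinate eventually grows geometrically, which is impossible.

(c) Inside the given neighborhood, choose a compact neighborhood $B\subseteq\Omega$ on which the point is the only maximizer of $\ell$. Choose an open neighborhood $B'\subseteq B$ with $\Phi(B')\subseteq B$. Since $\Phi$ does not decrease $\ell$, the set
$$W=\Big\{p\in B':\ell(p)>\sup_{B\setminus B'}\ell\Big\}$$
has the required properties. $\square$

### A.4. Proof of Lemma 4

By (5), $s\le1/4$. It suffices to prove that $t<1$. Indeed, if $M=\max_{T\ne\emptyset}G_T$ exceeded one, it would be attained at an unobserved pattern, and (4) would give $M\le tM$. Note that $t<1$ is equivalent to $Ks<1$.

For $i\in I$ we have $g_{iS_i}\ge k_ia^{k_i-1}/(N\pi_i)$. The hypothesis thus gives, for every nonempty $S$,
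$$\sum_{i:\,S_i=S}\frac{k_ia^{k_i-1}}{\pi_i}\le N.$$
Let $q=p-a\delta_\emptyset$, so that $q^{*j}$ has total mass $s^j$. For $j\ge1$, the ratio $\binom kj/k$ is nondecreasing in $k$. Hence
$$\sum_{i\in I}\mathrm P(J_i=j)=\sum_{i\in I}\binom{k_i}{j}\frac{a^{k_i-j}(q^{*j})_{S_i}}{\pi_i}\le\frac NK\binom Kj a^{1-j}s^j.$$
Multiply by $4^j$ and sum over $j$. Jensen's inequality and (5) give
$$n_+4^{Ns/n_+}\le\sum_{i\in I}\mathrm E\,4^{J_i}\le\frac NK\Big(\frac{1+3s}{1-s}\Big)^K\le\frac NKe^{4Ks}.$$
The last step holds because $\log\{(1+3s)/(1-s)\}$ has derivative at most $4$ on $[0,1/4]$. Thus
$$\varepsilon\,4^{Ks/\varepsilon}\le e^{4Ks}.$$

Suppose that $Ks\ge1$. The left side is then decreasing in $\varepsilon$ on $(0,1/4]$, so $(256/e^4)^{Ks}\le4$. This contradicts $e^4<64$. $\square$

### A.5. Proof of Theorem 2

(a) A global maximizer exists by compactness, and it is stationary. By Lemma 2, every stationary point is a strict local maximizer. There are only countably many of these, since each is the unique maximizer on some ball with rational center and radius. The stationary points also form a semialgebraic set, so there are finitely many.

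By Lemma 3(a) and (b), the iterates from any point of $\Psi$ converge to a stationary point. For each stationary point $p^\circ$, use Lemma 3(c) to choose an invariant open neighborhood $W$ whose closure contains no other stationary point. The iterates from a point of $\Psi$ converge to $p^\circ$ if and only if one of them enters $W$. The set of such starting values is open, by the continuity of $\Phi$, and it contains the nonempty set $W\cap\Psi$.

These sets partition the connected set $\Psi$, so there is only one of them.

(b) Such a starting value lies in $\Omega$. By Lemma 3, the iterates converge to a fixed point at which $G_T\le1$ for all observed $T$. This point is stationary by Lemma 4, and so equals $\hat p$. $\square$

### A.6. A lemma for Theorems 3 and 4

**Lemma 5.** *Suppose that $p\in\Omega$ maximizes $\ell$ among distributions supported on a family $\mathcal F$ of patterns, and that $G_T(p)<1$ for all $T\notin\mathcal F$. Then $p$ is a local maximizer on $\overline\Psi$. It is strict if it is the only maximizer supported on $\mathcal F$.*

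*Proof.* On the nonnegative orthant, let $R(y)=\sum_i\log\pi_i(y)-N\sum_Ty_T$. Near $p$, this function is strictly decreasing in each coordinate outside $\mathcal F$. For $\tilde p\in\overline\Psi$ near $p$, let $y$ be obtained by setting these coordinates to zero, and let $c=\sum_Ty_T$. Then
$$\ell(\tilde p)-N=R(\tilde p)\le R(y)=\ell(y/c)+N(\log c-c)\le\ell(p)-N.$$
Equality requires $\tilde p$ to be a maximizer supported on $\mathcal F$. $\square$

### A.7. Proof of Theorem 3

Consider data in which a fraction $x_1$ of the pools is divided equally among the $d$ singletons, a fraction $x_2>0$ is divided equally among the $\binom d2$ pairs, and the rest are negative. Here $x_1$ and $x_2$ are rational and $\varepsilon=x_1+x_2<1$. Put $\Lambda=x_1+2x_2$, so that $0<\Lambda<k$.

Let $\mathcal F$ consist of $\emptyset$ and the singletons. For $p$ supported on $\mathcal F$, we have $\theta_\emptyset=a^k$ and
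$$\theta_{\{j\}}=k\int_0^{p_j}(a+u)^{k-1}du,\qquad \theta_{\{j,l\}}=k(k-1)\int_0^{p_j}\!\!\int_0^{p_l}(a+u+w)^{k-2}\,dw\,du.$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ell$ is concave on this face. It is also invariant under permutations of the traits. It therefore has a symmetric maximizer $p^{[d]}$ on the face.

Now consider symmetric distributions with total mass $s$ on singletons, $b$ on pairs and $a=1-s-b$ on $\emptyset$. As $d\to\infty$, uniformly in $(s,b)$,
$$d\,\theta_{\{j\}}\to ksa^{k-1},\qquad \binom d2\theta_{\{j,l\}}\to kba^{k-1}+\binom k2s^2a^{k-2}. \tag{8}$$
For $b=0$, a constant multiple of $e^{\ell/n}$ thus converges uniformly to $s^\Lambda(1-s)^{k-\Lambda}$. Hence the singleton mass of $p^{[d]}$ tends to $\Lambda/k$.

Let $t=(k-1)\Lambda/(k-\Lambda)$. At $p^{[d]}$ we have $G_T=0$ for $|T|\ge3$, while
$$G_{\{j,l\}}=\frac{x_2(a+2s/d)^{k-1}}{\binom d2\theta_{\{j,l\}}}\to\frac{2x_2}{\Lambda t}.$$
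By Lemma 5, $p^{[d]}$ is a local maximizer for all large $d$ provided that
$$2x_2<\Lambda t. \tag{9}$$

(a) Take $x_1=0$ and $x_2=\varepsilon>1/2$. Then $\Lambda=2x_2>1$, so $t>1$ and (9) holds. All nonempty observed patterns are pairs, and $p^{[d]}$ gives them probability zero.

(b) For rational $t\in(0,1)$, take
$$\Lambda=\frac{kt}{k-1+t},\qquad x_1=\Lambda(1-t),\qquad x_2=\frac{\Lambda t}{2}.$$
Then $\varepsilon=\Lambda(1-t/2)$. This equals $3k/(8k-4)$ at $t=1/2$ and is strictly increasing there.

In the coordinates $y=s/a$ and $w=b/a$, (8) shows that $\ell/n$ converges, after subtracting a constant depending on $d$, to
$$f(y,w)=x_1\log y+x_2\log\{w+(k-1)y^2/2\}-k\log(1+y+w).$$
The points $p^{[d]}$ converge in these coordinates to $(y_0,0)$, where $y_0=t/(k-1)$. Put $a_0=1/(1+y_0)$, so that $x_1=ka_0y_0(1-t)$.

Along the curve $w=(k-1)(y_0^2-y^2)/2$, the middle term of $f$ is constant. The first derivative of $f$ along this curve vanishes at $y_0$, and the second derivative there is
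$$ka_0\Big\{\frac{(k-1)(2t-1)}{t}+a_0(1-t)^2\Big\}.$$
This is positive at $t=1/2$. Fix $t$ slightly below $1/2$ for which it remains positive. Then $\varepsilon<3k/(8k-4)$, and $f(y_1,w_1)>f(y_0,0)$ for some $y_1,w_1>0$.

Finally, replace $(x_1,x_2)$ by $(x_1+2\eta,\,x_2-\eta)$ for a small rational $\eta>0$. This leaves $\Lambda$, $t$ and $y_0$ unchanged, preserves both strict inequalities, and makes (9) hold. For large $d$, the point $p^{[d]}$ is therefore a local maximizer whose likelihood is smaller than that at $(y_1,w_1)$. $\square$

### A.8. Proof of Theorem 4

In both parts, let $r=(2/3)^{1/(k-1)}$.

(a) Let $\mathcal F$ consist of $\emptyset$ and the three pairs. On this face, $\theta_e=(a+p_e)^k-a^k$ for each pair $e$. For fixed $a$, its logarithm is strictly concave in $p_e$, so any maximizer gives the same mass $b$ to each pair. The function $(1-2b)^k-(1-3b)^k$ has its unique maximum on $[0,1/3]$ where $(1-3b)/(1-2b)=r$. Hence there is a unique maximizer $p^\circ$ on the face, and at this point each $\theta_e$ equals
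$$P_k=\tfrac13(3-2r)^{-(k-1)}.$$

Under $p^\circ$, a union of patterns which is contained in a pair $e$ is either $\emptyset$ or $e$. Thus $g_{i\{1\}}=g_{i\emptyset}$ for the two pools containing trait 1, while $g_{i\{1\}}=0<g_{i\emptyset}$ for the third. It follows that $G_{\{1\}}<G_\emptyset\le1$, and likewise for the other singletons. Also $G_{\{1,2,3\}}=0$. By Lemma 5, $p^\circ$ is a strict local maximizer.

To see that it is not global, give mass $u$ to each singleton and $1-3u$ to $\emptyset$. Each $\theta_e$ then equals
$$Q_k(u)=(1-u)^k-2(1-2u)^k+(1-3u)^k.$$
For $k=2$ we have $Q_2(1/3)=2/9>1/5=P_2$.

For larger $k$, note that $\log(3-2e^{-x})\ge2x-3x^2$ for $x\ge0$, since the second derivative of the left side is at least $-6$. As $3\log^2(3/2)<1/2$,
$$P_k\le\frac4{27}e^{1/(2k-2)}\le\frac4{27}\Big(1+\frac1{2k-3}\Big). \tag{10}$$
The following values, rounded to four places, settle $3\le k\le6$.

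| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Right side of (10) | 0.1975 | 0.1778 | 0.1693 | 0.1646 |
| $Q_k(1/k)$ | 0.2222 | 0.1953 | 0.1824 | 0.1749 |

For $k\ge7$, take $u=1-3^{-1/k}$ and put $\rho=3^{1/k}-1$. Then $\rho<1/4$, $k\rho^2>1.2/k$, and
$$27Q_k(u)=4+6A-B,\qquad A=1-(1-\rho^2)^k,\quad B=1-\{1-(3+2\rho)\rho^2\}^k.$$
Concavity of $x\mapsto1-(1-x)^k$ gives $B\le(3+2\rho)A\le3.5A$. Also $A\ge k\rho^2/(1+k\rho^2)\ge1.2/(k+1.2)$. Hence
$$Q_k(u)\ge\frac4{27}\Big(1+\frac3{4k+4.8}\Big),$$
which exceeds the right side of (10) for $k\ge7$. The statement about the EM algorithm follows from Lemma 3(c).

(b) For small $\kappa>0$ and $0\le\alpha<3/2$, define $p^\alpha$ by
$$p_\emptyset=\alpha\kappa,\qquad p_j=\Big(1-\frac{2\alpha}3\Big)\kappa,\qquad p_{jl}=\frac13-\kappa+\frac{\alpha\kappa}3,\qquad p_{123}=0.$$
Let $\theta^*=\theta(p^0)$, so that $\theta^*_\emptyset=0$ and $\theta^*_{\{j\}}=\kappa^k$. Write the relative entropy of $\theta^*$ with respect to $\theta(p)$ as
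$$D(p)=\sum_S\Big\{\theta_S^*\log\frac{\theta_S^*}{\theta_S(p)}-\theta_S^*+\theta_S(p)\Big\}.$$
Every summand is nonnegative. The summand for $\emptyset$ is $\theta_\emptyset$, and that for $\{j\}$ is $\kappa^k\psi(\theta_{\{j\}}/\kappa^k)$, where $\psi(y)=y-1-\log y$.

*Behavior along the path.* For all $\alpha$, we have $F(U)=1/3+\kappa$ for each pair $U$. The four cells with $|S|\ge2$ therefore differ from their values under $\theta^*$ by $O(\kappa^k)$. They are bounded away from zero as $\kappa\to0$, so they contribute $O(\kappa^{2k})$ to $D(p^\alpha)$. Thus
$$\kappa^{-k}D(p^\alpha)\to\Delta(\alpha)=\alpha^k+3\psi(y(\alpha)),\qquad y(\alpha)=(1+\alpha/3)^k-\alpha^k.$$

Put $u=3/(3-r)$ and $\alpha_0=ru<3/2$, so that $1+\alpha_0/3=u$. For $k\ge6$ we have $r>0.92$, and hence $u^3>3$. Therefore $y(\alpha_0)=u^k(1-2r/3)>3$, and
$$\Delta'(\alpha_0)=ku^{k-1}\Big\{\frac1{y(\alpha_0)}-\frac13\Big\}<0.$$
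Choose $\alpha_1\in(\alpha_0,3/2)$ with $\Delta(\alpha_1)<\Delta(\alpha_0)$.

*A barrier.* Let $B=\{p:p_\emptyset=\alpha_0\kappa\}$ and $C=\{p:p_\emptyset\ge\alpha_0\kappa\}$. If $p$ minimizes $D$ on $B$, then $D(p)\le D(p^{\alpha_0})=O(\kappa^k)$. Since $F(U)^k=\sum_{S\subseteq U}\theta_S$, Pinsker's inequality gives $F(U)=1/3+\kappa+O(\kappa^{k/2})$ for each pair $U$. The identity
$$\sum_{|U|=2}F(U)=1+2p_\emptyset+\sum_jp_j-p_{123}$$
now yields $\sum_jp_j\ge\{3-2\alpha_0-o(1)\}\kappa$.

By convexity of $x\mapsto x^k$, the average of the three values $\theta_{\{j\}}/\kappa^k$ is at least $y(\alpha_0)-o(1)$. As $\psi$ is convex, and increasing on $[1,\infty)$, we obtain $D(p)\ge\{\Delta(\alpha_0)-o(1)\}\kappa^k$. We may therefore fix $\kappa$ so small that
$$\min_BD>D(p^{\alpha_1}).$$
On $C$ we have $D\ge(\alpha_0\kappa)^k$. Since $D(p^\alpha)\to0$ as $\alpha\to0$, we may also fix a small $\alpha_2>0$ with
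$$\min_CD>D(p^{\alpha_2}).$$

*Passing to the sample.* For a vector $x$ of cell frequencies, let $\lambda(x,p)=\sum_Sx_S\log\theta_S(p)$, with $0\log0=0$. This function is jointly upper semicontinuous, so its maxima over the compact sets $B$ and $C$ are upper semicontinuous in $x$. At $p^{\alpha_1}$ and $p^{\alpha_2}$ it is continuous in $x$, because all cell probabilities are positive there.

Since $\lambda(\theta^*,\cdot)+D$ is constant, there are $c>0$ and an open neighborhood $V$ of $\theta^*$ such that, for $x\in V$,
$$\max_B\lambda(x,\cdot)<\lambda(x,p^{\alpha_1}),\qquad \max_C\lambda(x,\cdot)<\lambda(x,p^{\alpha_2})-c.$$
As $p^{\alpha_1}\in C$, the first inequality shows that a maximizer over $C$ lies outside $B$. It is therefore a local maximizer on $\overline\Psi$. By the second inequality, its log-likelihood is at least $cn$ below the maximum.

The set $\{p\in\Psi:\theta(p)\in V\}$ is open and nonempty. If the true parameter lies in this set, the strong law of large numbers shows that, almost surely, the observed frequencies lie in $V$ for all large $n$. $\square$
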